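# Combining DeLP's Arguments and Attacks with the Rationality Postulates of ASPIC⁺

Claude

*Autonomous unpublished manuscript*

**Abstract.** García, Prakken and Simari asked whether DeLP's rebutting attack and its consistency and minimality conditions on arguments can be built into ASPIC⁺ without losing the rationality postulates. We show how to do this by letting jointly consistent sets of arguments act as defeaters. We assume symmetric negation and consistent facts; the strict rules and the preference relation are arbitrary. If minimality is measured on defeasible inferences instead of defeasible rules, then every complete extension is closed and consistent. If DeLP's own minimality is kept and sets can also be the targets of defeat, then the same holds for the grounded extension. Under transposition and the elitist last- or weakest-link ordering, both systems keep every grounded conclusion of ASPIC⁺. One of the two concessions is needed: with DeLP's minimality and single arguments as targets, no conflict-based, context-independent extension of ASPIC⁺'s defeat relation both satisfies the postulates and keeps these conclusions. Finally, for the same two orderings, a classical-logic instance of the first system also satisfies non-interference under complete, grounded and preferred semantics.

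## 1 Introduction

ASPIC⁺ (Prakken 2010; Modgil and Prakken 2013) satisfies the closure and consistency postulates of Caminada and Amgoud (2007) at a price. Its strict rules must transpose or contrapose, its argument ordering must be 'reasonable', conclusions of strict rules cannot be rebutted, and self-contradictory arguments must be admitted. Defeasible Logic Programming, or DeLP (García and Simari 2004), makes none of these demands. Its arguments are consistent and minimal, and any two incompatible conclusions give rise to an attack.

García, Prakken and Simari (2020) found DeLP's choices intuitively attractive, but showed that both its consistency condition and its attack relation lead to violations of the postulates. They left open whether DeLP's notions can be incorporated in ASPIC⁺ while preserving the results on the postulates, and observed that further changes would be needed.

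We address this question for their instance of ASPIC⁺, which has symmetric negation, extended with undercutting attacks. All defeats between single arguments are kept, and one clause is added. It lets a jointly consistent set of arguments defeat an inference that can be blamed for a conflict. Assuming throughout that the facts are consistent, our findings are as follows.

1. Let arguments be consistent and, if desired, minimal in their defeasible *inferences*. Then all complete extensions satisfy the postulates, for any strict rules and any preference relation (Theorem 6). So all four demands of ASPIC⁺ can be dropped at once.
2. Let arguments be exactly those of DeLP, which are minimal in their defeasible *rules*. If sets can also be targets, then the grounded extension satisfies the postulates in the same generality (Theorem 7).
3. Under transposition and the elitist last- or weakest-link ordering, neither system loses a grounded conclusion of ASPIC⁺ (Theorem 9).
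4. Conflict-based defeat requires defeating sets of unbounded size (Proposition 10). Moreover, with DeLP's minimality and single arguments as targets, no conflict-based, context-independent extension of ASPIC⁺'s defeat relation satisfies both the postulates and item 3 (Theorem 11).
5. For the two elitist orderings, a classical-logic instance of the first system satisfies non-interference under complete, grounded and preferred semantics (Theorem 12).

Section 2 reviews earlier work and Section 3 gives the formal background. Section 4 defines the defeat relation. Sections 5 to 8 prove the results in the order just listed.

## 2 History

Wu and Podlaszewski (2015) deleted inconsistent arguments from a preference-free fragment of ASPIC⁺. They obtained closure, consistency and the non-interference postulate of Caminada, Carnielli and Dunne (2012), but showed that the method fails with last-link preferences. Prakken (2016) combined a consistency condition with a modified rebuttal to model probabilistic reasoning. Grooters and Prakken (2016) studied minimal arguments and paraconsistent strict rules.

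Rebutting the conclusions of strict rules violates the postulates under preferred semantics (Caminada and Wu 2011). It is safe under grounded semantics with transposition and totally ordered rules (Caminada, Modgil and Oren 2014). Heyninck and Straßer (2017) added non-interference, for grounded semantics with weakest link and without undercutters. Building on Cramer and Bhadra (2020), Cramer and Friese (2026) obtained all these postulates with undercutters. They use a total argument ordering and a version of preferred semantics in which a support relation enforces closure. We keep the usual definitions of extensions, admit only consistent arguments, and cover last link and partial priorities.

Several ingredients below are known. Collective conflict goes back at least to Vreeswijk (1997), and its abstract theory is due to Nielsen and Parsons (2007). Baroni, Giacomin and Liao (2015) use sets of arguments to secure the postulates, and Alsinet, Béjar and Godo (2010) use collective conflicts in a recursive warrant semantics for DeLP. Directing a minimal conflict at its weakest members is familiar from prioritised knowledge bases (Bienvenu and Bourgaux 2020). Turning an argument's own commitments against it is the idea of Caminada's (2008) Socratic arguments. What we add is a way of assigning blame that respects the dependencies between inferences, together with the results it makes possible.

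## 3 Formal Preliminaries

### 3.1 Abstract argumentation frameworks

A *collective framework* (Nielsen and Parsons 2007) is a set of arguments with a defeat relation from finite sets of arguments to single arguments. The frameworks of Dung (1995) are those in which all defeaters are singletons.

A set $E$ *defeats* $B$ if a subset of $E$ does. It *defends* $B$ if it defeats a member of every defeater of $B$. It is

- *conflict-free* if it defeats none of its members;
- *admissible* if it is conflict-free and defends its members;
- *complete* if it is admissible and contains all it defends;
- *stable* if it is conflict-free and defeats all other arguments.

Stable extensions are complete. The least complete extension is the *grounded* one and the maximal ones are *preferred*; both kinds always exist.

The grounded extension is the union of an increasing sequence of stages. Here $G_0=\emptyset$, $G_{\alpha+1}$ consists of the arguments defended by $G_\alpha$, and unions are taken at limits. The *rank* of a member is the least $\alpha$ such that $G_\alpha$ defends it.

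### 3.2 ASPIC⁺

**Definition 1 [Theories].** A *theory* consists of a language $\mathcal L$ with negation, sets $\mathcal R_s$ and $\mathcal R_d$ of strict ($\to$) and defeasible ($\Rightarrow$) rules with finitely many antecedents, a partial naming function $n:\mathcal R_d\to\mathcal L$, and a set $\mathcal K\subseteq\mathcal L$ of facts. Two formulas *contradict* each other if one is the negation of the other.

We write $X\vdash\varphi$ if $\varphi$ is in the closure of $\mathcal K\cup X$ under $\mathcal R_s$. The set $X$ is *consistent* if this closure contains no contradictory pair. We always assume that $\emptyset$ is consistent.

Uncertain premises are written as rules $\Rightarrow\varphi$. A theory is *closed under transposition* if, for every strict rule with consequent $\psi$ and every antecedent $\varphi$ of it, replacing $\varphi$ by a contradictory of $\psi$ and $\psi$ by a contradictory of $\varphi$ again gives a strict rule.

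**Definition 2 [Arguments].** Every fact is an argument with itself as conclusion. If a rule has antecedents $\mathtt{Conc}(A_1),\dots,\mathtt{Conc}(A_m)$ and consequent $\psi$, then $[A_1,\dots,A_m\to\psi]$, respectively $[A_1,\dots,A_m\Rightarrow\psi]$, is an argument with conclusion $\psi$ and that rule as *top rule*. Arguments are finite.

$\mathtt{Sub}(A)$ is the set of subarguments of $A$, including $A$, and $\mathtt{DefRules}(A)$ is its set of defeasible rules. A *step* is an argument with a defeasible top rule, and $\mathtt{St}(A)$ is the set of steps in $\mathtt{Sub}(A)$. The set $\mathtt{LDR}(A)$ of last defeasible rules consists of the top rule if $A$ is a step, and is otherwise the union of the $\mathtt{LDR}(A_i)$.

These functions are extended to sets of arguments by collecting their values. A set $W$ of steps is *closed* if $\mathtt{St}(W)=W$.

Let $\prec$ be any binary relation on arguments, where $A\prec B$ means that $B$ is strictly better than $A$.

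**Definition 3 [ASPIC⁺ defeat].** $A$ *undercuts* $B$ if $\mathtt{Conc}(A)$ contradicts $n(r)$ for some $r\in\mathtt{DefRules}(B)$. $A$ *ASPIC⁺-defeats* $B$ if it undercuts $B$, or if there is a $B'\in\mathtt{St}(B)$ such that $\mathtt{Conc}(A)$ contradicts $\mathtt{Conc}(B')$ and $A\not\prec B'$. The *ASPIC⁺ extensions* are those of this relation on all arguments.

Some results concern the two *elitist orderings* of Modgil and Prakken (2013). Let $<$ be a strict partial order on $\mathcal R_d$, and let $\lambda$ be $\mathtt{LDR}$ (*last link*) or $\mathtt{DefRules}$ (*weakest link*). Then
$$A\prec B \quad\text{iff}\quad \text{some } r\in\lambda(A)\text{ satisfies } r<r' \text{ for all } r'\in\lambda(B).$$
Both orderings are strict partial orders.

**Definition 4 [Rationality postulates].** A set $E$ of arguments is *rational* if

1. $\mathtt{Sub}(E)\subseteq E$ (subargument closure);
2. $\mathtt{Conc}(E)\vdash\varphi$ implies $\varphi\in\mathtt{Conc}(E)$ (strict closure);
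3. $\mathtt{Conc}(E)$ is consistent (indirect, hence also direct, consistency).

### 3.3 DeLP's notions

**Definition 5 [Concordance and dlp-rebuttal].** A set $S$ of arguments is *concordant* if $\mathtt{Conc}(\mathtt{St}(S))$ is consistent, and *discordant* otherwise. An argument $A$ is *consistent* if $\{A\}$ is concordant. $A$ *dlp-rebuts* $B$ on $B'\in\mathtt{Sub}(B)$ if $\{\mathtt{Conc}(A),\mathtt{Conc}(B')\}$ is inconsistent.

Note that $\mathtt{Conc}(\mathtt{St}(S))$ is the set of consequents of $\mathtt{DefRules}(S)$, and that it strictly entails every member of $\mathtt{Conc}(\mathtt{Sub}(S))$. Hence if $S$ is concordant, then so is every set that uses only defeasible rules of $S$.

**Definition 6 [Minimality].** Let $f$ be $\mathtt{St}$ or $\mathtt{DefRules}$. An argument $A$ is *$f$-minimal* if no argument $A'$ with the same conclusion has $f(A')\subsetneq f(A)$. We consider three classes:

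- $\mathcal A_c$ contains all consistent arguments.
- $\mathcal A_s$ contains the consistent arguments all of whose subarguments are $\mathtt{St}$-minimal.
- $\mathcal A_r$ contains the consistent arguments all of whose subarguments are $\mathtt{DefRules}$-minimal.

Each class is closed under subarguments.

**Lemma 1.** Let $\mathcal A$ be one of the three classes and let $A$ be a consistent argument.

1. Some $B\in\mathcal A$ has $\mathtt{Conc}(B)=\mathtt{Conc}(A)$ and $\mathtt{DefRules}(B)\subseteq\mathtt{DefRules}(A)$.
2. Suppose that $\mathcal A$ is $\mathcal A_c$ or $\mathcal A_s$, and contains either all steps or all proper subarguments of $A$. Then $B$ can be chosen with $\mathtt{St}(B)\subseteq\mathtt{St}(A)$.

*Proof.* For $\mathcal A_c$ take $B=A$.

We prove two cases together: (1) for $\mathcal A_r$, with $f=\mathtt{DefRules}$, and (2) for $\mathtt{St}(A)\subseteq\mathcal A_s$, with $f=\mathtt{St}$. Use induction on $|f(A)|$ and then on the height of $A$. If $A$ is not $f$-minimal, apply the induction hypothesis to an argument that witnesses this. So let $A$ be $f$-minimal. If $A$ is a fact, or if $f=\mathtt{St}$ and $A$ is a step, take $B=A$. Otherwise replace the immediate subarguments of $A$ by the arguments that the induction hypothesis provides. The result $B$ has $f(B)\subseteq f(A)$, so it is consistent and $f$-minimal. Thus $B\in\mathcal A$.

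Next suppose that all proper subarguments of $A$ are in $\mathcal A_s$. If $A$ is $\mathtt{St}$-minimal, take $B=A$. Otherwise take $A'$ with the same conclusion and $\mathtt{St}(A')\subsetneq\mathtt{St}(A)$. Then $A\notin\mathtt{St}(A')$, so $\mathtt{St}(A')\subseteq\mathcal A_s$ and the previous case applies.

Finally, (1) for $\mathcal A_s$ follows by induction on height: replace the immediate subarguments and apply (2). ∎

A DeLP argument is a pair $\langle R,\varphi\rangle$ in which $R$ is a minimal set of defeasible rules that, with the facts and strict rules, derives $\varphi$ and no contradiction. By Lemma 1, for a language of literals these are exactly the pairs $\langle\mathtt{DefRules}(A),\mathtt{Conc}(A)\rangle$ with $A\in\mathcal A_r$. Each of them is also represented in $\mathcal A_s$.

## 4 Defeat by Concordant Sets

When several steps are jointly inconsistent, ASPIC⁺ uses transposition to combine them into an argument against a weakest one. If one of the others was inferred from that weakest step, the combined argument contradicts itself. Deleting it leaves the conflict unresolved. We therefore pass the blame upwards, to a step on which nothing else in the conflict depends.

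**Definition 7 [Clashes and culprits].** A *clash* is a minimal finite set of steps that is closed and discordant. A *core* of a clash $W$ is a minimal $N\subseteq W$ such that $\mathtt{Conc}(N)$ is inconsistent.

A member $c$ of a core $N$ is *weakest* if no $d\in N$ has $d\prec c$. If there is no such member, which requires a cycle in $\prec$, then all members count as weakest.

A step $t\in W$ is a *culprit* of $W$ if

1. $t$ is not a proper subargument of any member of $W$, and
2. $\mathtt{St}(t)$ contains a weakest member of a core of $W$.

Fix a class $\mathcal A$ of consistent arguments that is closed under subarguments. A *position* is a finite, possibly empty, concordant subset of $\mathcal A$.

**Definition 8 [Defeat].** A position $S$ *defeats* a position $T$ if

- **(D1)** for some $A\in S$ and $B\in T$, either $A$ undercuts $B$, or $A$ dlp-rebuts $B$ on some $B'$ with $A\not\prec B'$; or
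- **(D2)** some clash $W\subseteq\mathtt{St}(S\cup T)$ has a culprit in $\mathtt{St}(T)$.

The *argument framework* on $\mathcal A$ is the collective framework in which a position $S$ defeats $B\in\mathcal A$ iff it defeats $\{B\}$. The *position framework* on $\mathcal A$ is the Dung framework whose nodes are the positions, with defeat as just defined.

Say that a set $S$ of arguments *excludes* a set $T$ if $S\cup T$ is discordant or a member of $S$ undercuts a member of $T$. Excluding an argument means excluding its singleton.

**Lemma 2.**

1. If $S$ defeats $T$, then $S$ excludes $T$, and $S$ defeats every position $T'$ with $\mathtt{Sub}(T)\subseteq\mathtt{Sub}(T')$.
2. If $S$ is discordant, then $\mathtt{St}(S)$ contains a clash. Every clash has a culprit.
3. If $t$ is a culprit of $W$, then $W\setminus\{t\}$ is closed and concordant, and $t$ belongs to every core of $W$. If also $W\subseteq\mathcal A$, then $W\setminus\{t\}$ defeats $\{t\}$.

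*Proof.* (1) is immediate from the definitions.

For (2), derivations are finite, so $\mathtt{St}(S)$ has a finite closed discordant subset, and hence a minimal one. A core is nonempty since $\emptyset$ is consistent, so it has a weakest member. This member is a subargument of a maximal member of the clash.

For (3), $W\setminus\{t\}$ is closed since $t$ is maximal, so it is concordant by the minimality of $W$. Hence it contains no core. The defeat holds by (D2). ∎

The next two examples are the counterexamples that García et al. (2020) give for the consistency condition and, under preferred semantics, for dlp-rebuttal. We omit their facts.

**Example 3.** Take the strict rules $p,q\to r$ and $p,\neg r\to\neg q$, and the steps $P=[\Rightarrow p]$, $R=[\Rightarrow\neg r]$ and $Q=[P\Rightarrow q]$. Let their top rules have increasing priority in this order, and use last link.

Under (D1) alone all three steps are undefeated, although they are jointly inconsistent. They form the only clash. Its weakest member is $P$ and its culprit is $Q$. With (D2), therefore, $P$ and $R$ remain undefeated and jointly defeat $Q$. The accepted conclusions are $p$, $\neg r$ and $\neg q$.

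**Example 4.** Take $A=[\Rightarrow p]$, $B=[\Rightarrow q]$ and $C=[\Rightarrow r]$, without preferences, and the rule $p,q\to\neg r$ with its transpositions.

Under (D1) alone $\{A,B,C\}$ is admissible, since each member rebuts the argument built from the other two. With (D2), $A$ still defeats $[B,C\to\neg p]$. However, the position $\{B,C\}$ now defeats $A$, and $A$ defeats neither of its members. The preferred extensions correspond to the three pairs of steps.

## 5 Rationality Results

### 5.1 Single arguments as targets

In the argument framework, call $E\subseteq\mathcal A$ *guarded* if

- $E$ is conflict-free and closed under subarguments, and
- for every clash $W\subseteq\mathcal A$ with a culprit $t\in E$, the set $E$ defeats a member of $W\setminus\{t\}$.

**Lemma 5.** Let $E$ be guarded and let $S$ be a position.

1. $E$ is concordant.
2. If a clash $W\subseteq\mathtt{St}(E\cup S)$ has a culprit in $E$, then $E$ defeats a member of $S$.
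3. $E$ defeats exactly the members of $\mathcal A$ that it excludes.
4. If $\mathtt{St}(B)\subseteq E$, $S$ defeats $B$, and no member of $S$ undercuts $B$, then $E$ defeats a member of $S$.

*Proof.* (1) Otherwise $E$ contains a clash, and defeats its culprit by Lemma 2(3).

(2) $E$ defeats some $y\in W$. Since $E$ is conflict-free, $y\notin E$, so $y\in\mathtt{St}(S)$. By Lemma 2(1), $E$ defeats a member of $S$ that contains $y$.

(3) One direction is Lemma 2(1), and undercutting always yields defeat. So let $E\cup\{A\}$ be discordant. Take a clash $W\subseteq\mathtt{St}(E\cup\{A\})$ with a culprit $t$. If $t\in E$, apply (2) to $\{A\}$. Otherwise $t\in\mathtt{St}(A)$, and the position $W\cap E$ defeats $A$ by (D2).

(4) If $A\in S$ dlp-rebuts $B$, then $E\cup\{A\}$ is discordant and (3) applies. If the defeat is by (D2), then (2) applies. ∎

**Theorem 6.** Consider any theory and any relation $\prec$, and let $\mathcal A$ be $\mathcal A_c$ or $\mathcal A_s$. Every complete extension $E$ of the argument framework on $\mathcal A$ is rational. Moreover, $E$ is guarded and contains every $B\in\mathcal A$ with $\mathtt{St}(B)\subseteq E$.

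*Proof.* By Lemma 2(1), a set that defends an argument defends its subarguments. So $E$ is closed under subarguments. It is guarded by Lemma 2(3) and admissibility. By Lemma 5(1) it is concordant, so $\mathtt{Conc}(E)$ is consistent.

Let $B\in\mathcal A$ with $\mathtt{St}(B)\subseteq E$, and let $S$ defeat $B$. If a member of $S$ undercuts $B$, then $S$ defeats a step of $B$. That step is in $E$, so $E$ defeats a member of $S$. Otherwise Lemma 5(4) gives the same conclusion. Thus $E$ defends $B$, and $B\in E$.

Finally, let $\mathtt{Conc}(E)\vdash\varphi$. Applying strict rules to facts and members of $E$ gives an argument $A$ for $\varphi$ with $\mathtt{St}(A)\subseteq E$. It is consistent since $E$ is concordant. By Lemma 1(2), some $B\in\mathcal A$ for $\varphi$ has $\mathtt{St}(B)\subseteq E$. Hence $B\in E$. ∎

### 5.2 Positions as targets

The last paragraph of this proof fails for DeLP's own class $\mathcal A_r$. Minimising the rules of an argument can change how an antecedent is derived, and so create a step that is not in $E$. The position framework overcomes this, since a position can be defeated even when none of its members is.

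**Theorem 7.** Consider any theory and any relation $\prec$, and let $\mathcal A$ be $\mathcal A_r$, $\mathcal A_s$ or $\mathcal A_c$. Let $G$ be the grounded extension of the position framework on $\mathcal A$, and let $E=\{A\mid\{A\}\in G\}$. Then $E$ is rational. Moreover, $G$ defeats every position that $E$ excludes, and $E$ contains every $B\in\mathcal A$ with $\mathtt{DefRules}(B)\subseteq\mathtt{DefRules}(E)$.

*Proof.* Give each $A\in E$ the rank of $\{A\}$. By Lemma 2(1), if $S\in G_\alpha$, then all members of $\mathtt{Sub}(S)$ are in $E$ and have rank below $\alpha$. In particular, $E$ is closed under subarguments.

We claim that for every finite closed $P\subseteq\mathtt{St}(E)$:

- (i) $P$ is a position and $P\in G$;
- (ii) $G$ defeats every position $T$ such that $P\cup T$ is discordant.

The proof is by induction on the multiset of ranks of the members of $P$. The multiset ordering is well-founded (Dershowitz and Manna 1979). A multiset decreases in it when some elements are deleted and finitely many are added, each smaller than a deleted one.

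We first derive the following from the induction hypothesis.

> (†) If $T$ is a position and a clash $W\subseteq P\cup\mathtt{St}(T)$ has a culprit $t\in P$, then $G$ defeats $T$.

Let $\alpha$ be the rank of $t$. The position $W\setminus\{t\}$ defeats $\{t\}$, so it is defeated by some $S\in G_\alpha$.

Suppose that a member of $S$ undercuts some $y\in W\setminus\{t\}$. Then $y\notin E$, since $G$ is conflict-free. So $y\in\mathtt{St}(T)$, and $S$ defeats $T$.

Otherwise $S\cup(W\setminus\{t\})$ is discordant. Put
$$P'=\big((W\setminus\{t\})\cap P\big)\cup\mathtt{St}(S).$$
This is a finite closed subset of $\mathtt{St}(E)$. It arises from $P$ by deleting $t$, and possibly more, and adding steps of rank below $\alpha$. So the induction hypothesis applies to $P'$. Since $\mathtt{St}(S)\cup(W\setminus\{t\})\subseteq P'\cup\mathtt{St}(T)$, the set $P'\cup T$ is discordant. By (ii) for $P'$, $G$ defeats $T$. This proves (†).

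For (i), note that nothing defeats the empty position. Hence (†) with $T=\emptyset$ shows that $P$ contains no clash, so $P$ is a position. Let $T$ defeat $P$. If this is by (D1), then $T$ defeats $\{B\}\in G$ for some $B\in P$, so $G$ defeats $T$. If it is by (D2), then (†) applies. Thus $G$ defends $P$, and $P\in G$.

For (ii), take a clash in $P\cup\mathtt{St}(T)$ with a culprit $t$. If $t\in P$, apply (†). Otherwise $P$ defeats $T$ by (D2), and $P\in G$ by (i). This proves the claim.

Since derivations are finite, (i) implies that $E$ is concordant. Likewise (ii) and (D1) imply that $G$ defeats every position that $E$ excludes.

Now let $B\in\mathcal A$ with $\mathtt{DefRules}(B)\subseteq\mathtt{DefRules}(E)$, and let $S$ defeat $\{B\}$. Either $S\cup E$ is discordant, or a member of $S$ undercuts a member of $E$. In the first case $E$ excludes $S$, and in the second $S$ defeats a member of $G$. In both cases $G$ defeats $S$, so $B\in E$.

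If $\mathtt{Conc}(E)\vdash\varphi$, then some argument for $\varphi$ uses only defeasible rules of $E$, and is therefore consistent. By Lemma 1(1) there is such an argument in $\mathcal A$, and hence in $E$. ∎

These two proofs use only two properties of the rebuttals in (D1): they relate discordant pairs, and they are inherited by superarguments of the target. DeLP's own proper and blocking defeats also have these properties, although DeLP defines subarguments by inclusion of rule sets. So Theorems 6 and 7 remain true if those defeats are added to (D1), under specificity or any other comparison criterion.

## 6 Correspondence with ASPIC⁺

The postulates could be met by a system that accepts almost nothing, or that ignores preferences. We now show that, under the usual assumptions of ASPIC⁺, its grounded conclusions are all kept. In this section the theory is closed under transposition and $\prec$ is an elitist ordering. The first half of the next proof establishes the self-contradiction property of Dung and Thang (2014).

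**Lemma 8.** Let $N$ be a finite set of arguments and $c\in N$ a step. Suppose that $\mathtt{Conc}(N)$ is inconsistent, $\mathtt{Conc}(N\setminus\{c\})$ is consistent, and no $d\in N$ has $d\prec c$. Then there is an argument $C$, possibly inconsistent, with $\mathtt{St}(C)\subseteq\mathtt{St}(N)$, that ASPIC⁺-defeats every step $c'$ with $\mathtt{Conc}(c')=\mathtt{Conc}(c)$ and $\lambda(c)\subseteq\lambda(c')$.

*Proof.* Let $Y$ and $Y_0$ be the sets of strict consequences of $\mathtt{Conc}(N)$ and of $\mathtt{Conc}(N\setminus\{c\})$. Some $\psi\in Y\setminus Y_0$ has a contradictory in $Y$. Choose one with a derivation from $\mathcal K\cup\mathtt{Conc}(N)$ of least height.

If this derivation ended with a rule, then some antecedent of that rule would lie in $Y\setminus Y_0$. By transposition it would have a contradictory in $Y$, against the choice of $\psi$. So $\psi=\mathtt{Conc}(c)$.

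Hence strict rules applied to facts and members of $N$ give an argument $C$ for a contradictory of $\mathtt{Conc}(c)$. It has $\lambda(C)\subseteq\lambda(N)$. If $C\prec c'$, then some rule in $\lambda(N)$ is below all of $\lambda(c)$. Then $d\prec c$ for some $d\in N$, contrary to assumption. ∎

Since $\prec$ has no cycles, the lemma applies to every weakest member of a core.

**Theorem 9.** Let the theory be closed under transposition and let $\prec$ be the elitist last- or weakest-link ordering.

1. Every complete ASPIC⁺ extension is admissible in the argument framework on $\mathcal A_c$, and every stable one is stable there.
2. Let $E$ be the grounded extension in the setting of Theorem 6, or the set $E$ of Theorem 7. Then every conclusion of the grounded ASPIC⁺ extension is in $\mathtt{Conc}(E)$.

*Proof.* (1) Let $H$ be a complete ASPIC⁺ extension. It is closed under subarguments, since defeats are inherited by superarguments.

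Let $W$ be any clash with a culprit $t\in H$. Then $H$ contains a weakest member $c$ of a core of $W$. By Lemma 8, some $C$ with $\mathtt{St}(C)\subseteq W$ ASPIC⁺-defeats $c$. So $H$ ASPIC⁺-defeats $C$, and hence some step $y\in W$. This step is outside $H$, so $y\ne t$.

It follows that $H$ contains no clash. Thus $H$ is concordant and $H\subseteq\mathcal A_c$. No member of $H$ undercuts a member of $H$, so $H$ is conflict-free in the argument framework by Lemma 2(1). ASPIC⁺ defeats between consistent arguments are defeats by (D1), so the previous paragraph shows that $H$ is guarded.

Now $H$ defends its members against undercutters because it does so in ASPIC⁺, and against all other defeaters by Lemma 5(4). If $H$ is stable in ASPIC⁺, then it defeats all of $\mathcal A_c\setminus H$ by (D1).

(2) Let $H$ be the grounded ASPIC⁺ extension, with stages $H_\alpha$. It is concordant by the proof of (1). We show that for every $A\in H$ there is an $A^*\in E$ with the same conclusion and $\mathtt{DefRules}(A^*)\subseteq\mathtt{DefRules}(A)$. Use induction on the rank $\alpha$ of $A$ and then on its height. The hypothesis covers the proper subarguments of $A$, and it gives $\mathtt{Conc}(H_\alpha)\subseteq\mathtt{Conc}(E)$.

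Form $A^\circ$ from $A$ by replacing each immediate subargument $A_i$ by $A_i^*$. It is consistent, since it uses only defeasible rules of $A$. Let $B\in\mathcal A$ be given by Lemma 1 for $A^\circ$, with $\mathtt{St}(B)\subseteq\mathtt{St}(A^\circ)$ unless $\mathcal A=\mathcal A_r$. If $\mathtt{St}(B)\subseteq E$, then $B\in E$ by Theorem 6 or 7, and we take $A^*=B$.

Suppose otherwise. Choose $b\in\mathtt{St}(B)\setminus E$ with $\mathtt{St}(b)\setminus\{b\}\subseteq E$. Then $b$ has the same top rule as $A$:

- For $\mathcal A_c$ and $\mathcal A_s$, all proper subarguments of $A^\circ$ are in $E$, so $b=A^\circ$.
- For $\mathcal A_r$, Theorem 7 shows that the top rule of $b$ is not in $\mathtt{DefRules}(E)$, while all defeasible rules of the $A_i^*$ are.

Hence $A$ is a step, $\mathtt{Conc}(b)=\mathtt{Conc}(A)$, $\mathtt{DefRules}(b)\subseteq\mathtt{DefRules}(A)$ and $\lambda(b)\subseteq\lambda(A)$.

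Call a position $S$ *answered* if $E$ defeats a member of $S$ (in the argument framework) or $G$ defeats $S$ (in the position framework). By Lemma 5(3) and Theorem 7, it suffices for this that $E$ excludes a member of $S$. We show that every defeater $S$ of $b$ is answered, which contradicts $b\notin E$. We use the following observation.

> (‡) If an argument $C$ with $\mathtt{St}(C)\subseteq\mathtt{St}(S)\cup\mathtt{St}(b)$ ASPIC⁺-defeats $A$, then $S$ is answered.

Indeed, $H_\alpha$ defends $A$. So a conclusion of $H_\alpha$ contradicts the consequent or the name of the top rule of some $y\in\mathtt{St}(C)$. This rule is not in $\mathtt{DefRules}(A)$, since $H$ is concordant and conflict-free. Hence $y\in\mathtt{St}(S)$. As $\mathtt{Conc}(H_\alpha)\subseteq\mathtt{Conc}(E)$, the set $E$ excludes a member of $S$.

There are four cases.

*Some $X\in S$ undercuts $b$.* Then $X$ undercuts $A$, and (‡) applies.

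*Some $X\in S$ dlp-rebuts $b$ on $B'$ with $X\not\prec B'$.* If $B'\ne b$, then $\mathtt{St}(B')\subseteq E$, so $E$ excludes $X$. If $B'=b$, apply Lemma 8 with $N=\{X,b\}$, $c=b$ and $c'=A$, and then (‡).

*A clash $W\subseteq\mathtt{St}(S)\cup\mathtt{St}(b)$ has a culprit $t\in\mathtt{St}(b)\setminus\{b\}$.* Then $t\in E$, and $b\notin W$ since $t$ is maximal in $W$. So $W\subseteq\mathtt{St}(E\cup S)$. In the argument framework Lemma 5(2) applies. In the position framework $E$ excludes $S$, and Theorem 7 applies.

*Such a clash has culprit $b$.* Take a core $N$ with a weakest member $c\in\mathtt{St}(b)$. For last link, let $c'$ be a step of $A$ with the same top rule as $c$. For weakest link, $b\in N$ by Lemma 2(3), and $d\prec b$ implies $d\prec c$. So $b$ is weakest too, and we may take $c=b$ and $c'=A$. In both cases Lemma 8 gives an argument that ASPIC⁺-defeats $c'$, and hence $A$. Now (‡) applies. ∎

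## 7 Why the Changes Are Needed

### 7.1 Consistency

Call a defeat relation *conflict-based* if a position defeats only what it excludes. Once arguments must be consistent, such a relation cannot be binary.

**Proposition 10.** For every $k\ge1$ there is a finite theory, closed under transposition, with the following property. On each of the three classes, every conflict-based collective framework whose defeaters have at most $k$ members has a unique complete extension, and this extension is not rational.

*Proof.* Let $m=k+2$. Take the rules $\Rightarrow a_i$ for $1\le i\le m$, together with $a_1,\dots,a_m\to x$ and $a_1,\dots,a_m\to\neg x$ and their transpositions. The only consistent arguments are the $m$ steps $[\Rightarrow a_i]$. Any $k+1$ of them are concordant, so there are no defeats. The unique complete extension contains all $m$ steps and is discordant. ∎

### 7.2 Minimality

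Theorem 6 relaxes DeLP's minimality condition, while Theorem 7 admits positions as targets. We now show that one cannot do without both.

Fix one of the elitist orderings. A *defeat policy* assigns a collective framework on $\mathcal A_r$, with positions as defeaters, to every finite prioritised theory over literals that is closed under transposition. Consider four requirements.

- **(P1)** Defeat is conflict-based and includes all ASPIC⁺ defeats between the admitted arguments.
- **(P2)** Adding defeasible rules, without changing the priorities among the old ones, removes no defeat.
- **(P3)** The grounded extension is rational.
- **(P4)** Its conclusions include those of the grounded ASPIC⁺ extension.

(P2) is a weak form of Dung's (2016) context independence. With $\mathcal A_s$ in place of $\mathcal A_r$, our argument framework meets all four requirements. (P1) holds by (D1) and Lemma 2(1). (P2) holds since minimality, clashes and culprits do not depend on unused defeasible rules. (P3) and (P4) are Theorems 6 and 9.

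**Theorem 11.** For the elitist last-link ordering, and also for the elitist weakest-link ordering, no defeat policy on $\mathcal A_r$ satisfies (P1)–(P4).

*Proof.* We use two theories without facts or rule names. Both have the following strict rules and their transpositions:
$$c\to p;\qquad u\to p;\qquad c,q\to z;\qquad p,q,d_1,d_2\to x;\qquad p,q,d_1,d_2\to\neg x.$$
Their defeasible rules are as follows, where a larger number means higher priority.

| Priority | In $\mathcal T_0$ and $\mathcal T_1$ | In $\mathcal T_1$ only |
|---|---|---|
| 0 | $\Rightarrow c$ | |
| 1 | $\Rightarrow d_1$, $\ \Rightarrow d_2$ | $\Rightarrow\neg d_1$, $\ \Rightarrow\neg d_2$ |
| 2 | $p\Rightarrow q$ | $\Rightarrow u$ |

The steps of $\mathcal T_1$ are
$$C=[\Rightarrow c],\quad U=[\Rightarrow u],\quad D_i=[\Rightarrow d_i],\quad \bar D_i=[\Rightarrow\neg d_i],$$
$$Q=[[C\to p]\Rightarrow q],\qquad Q'=[[U\to p]\Rightarrow q].$$
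The other members of $\mathcal A_r$ are $[C\to p]$, $[U\to p]$ and $Z=[C,Q\to z]$. The argument $[C,Q'\to z]$ is in $\mathcal A_s$, but not in $\mathcal A_r$.

A set of these arguments is discordant iff its steps conclude both $d_i$ and $\neg d_i$ for some $i$, or all of $q,d_1,d_2$. In particular, adding $C$ never makes a concordant set discordant. So by (P1), $C$ and $[C\to p]$ have no defeaters in either theory.

*The theory $\mathcal T_0$.* Every argument for $\neg d_i$ has a strict top rule and the immediate subargument $[C\to p]$. So it has $\Rightarrow c$ as a last defeasible rule, and is weaker than $D_i$. Thus $D_1$ and $D_2$ are undefeated in ASPIC⁺.

By (P4), the policy accepts $d_1$ and $d_2$. By (P3) it does not accept $Q$, so $Q$ has a defeater $S$. By (P1), $S$ contains $D_1$ and $D_2$. Since $S$ is concordant,
$$S\subseteq\{C,\,[C\to p],\,D_1,\,D_2\}.$$

*The theory $\mathcal T_1$.* Let $G$ be the policy's grounded extension. Every argument for $\neg u$ or $\neg q$ has $\Rightarrow d_1$ as a last defeasible rule. So $Q'$ is undefeated in ASPIC⁺, and $q\in\mathtt{Conc}(G)$ by (P4).

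Also $C\in G$, so $z\in\mathtt{Conc}(G)$ by (P3). The only argument for $z$ in $\mathcal A_r$ is $Z$. Hence $Z\in G$, and $Q\in G$ by subargument closure.

By (P2), $S$ still defeats $Q$. So $G$ defeats a member of $S$, which must be some $D_i$. By (P1), every defeater of $D_i$ contains $\bar D_i$ or $D_{3-i}$, and every defeater of $\bar D_i$ contains $D_i$. Therefore $G$ contains a member of $V=\{D_1,D_2,\bar D_1,\bar D_2\}$.

Take a member of $G\cap V$ of least rank $\alpha$. By (P1), $D_i$ and $\bar D_i$ defeat each other, so $G_\alpha$ defeats the partner of this member. But then $G_\alpha$ already contains a member of $V$, contradicting the choice of $\alpha$. ∎

García et al. (2020) regard DeLP's minimality as sensible when a non-minimal argument is never stronger than its minimal version. The elitist weakest-link ordering has this property, yet Theorem 11 applies to it. The argument $Z$ is as strong as $[C,Q'\to z]$, but it contains the weak subargument $Q$ in place of the strong $Q'$.

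## 8 Non-interference

Wu and Podlaszewski (2015) deleted inconsistent arguments to stop classical logic from spreading a conflict to unrelated conclusions. We show that the argument framework achieves this aim with preferences, including last link.

Let $\mathcal L$ be propositional, without truth constants. A *classical theory* is given by a satisfiable set $K$ of formulas and a prioritised set of defeasible rules, possibly named. Since classical consequence is transitive, we use a normal form. The facts are absorbed into the strict rules, which are all $X\to\varphi$ with $X$ finite and $K\cup X\models\varphi$. The class $\mathcal A$ consists of those members of $\mathcal A_s$ in which strict rules are applied only to steps.

Say that a set $U$ of steps *entails* $\varphi$ if $K\cup\mathtt{Conc}(U)\models\varphi$. An argument is $\mathtt{St}$-minimal iff no proper closed subset of its steps entails its conclusion.

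For a closed concordant set $U\subseteq\mathcal A$ of steps, put $\mathtt{Arg}(U)=\{A\in\mathcal A\mid\mathtt{St}(A)\subseteq U\}$. If $U$ entails $\varphi$, then a minimal finite closed $X\subseteq U$ that entails $\varphi$ gives $[X\to\varphi]\in\mathtt{Arg}(U)$. This replaces Lemma 1(2) in the proof of Theorem 6. So that theorem holds for $\mathcal A$, and every complete extension $E$ equals $\mathtt{Arg}(\mathtt{St}(E))$.

Let $\mathcal L_1$ and $\mathcal L_2$ be the sublanguages over two disjoint nonempty sets of atoms. Let $\mathcal T_i$ be a classical theory whose set $K_i$, defeasible rules and names use only $\mathcal L_i$. Let $\mathcal T$ be their union, with any priority order that restricts to the two given ones.

**Theorem 12.** Let $\prec$ be the elitist last- or weakest-link ordering. In the argument frameworks just described, the equation
$$\mathtt{St}(E)=\mathtt{St}(E_1)\cup\mathtt{St}(E_2)$$
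defines an order isomorphism between the complete extensions $E$ of $\mathcal T$ and the pairs $(E_1,E_2)$ of complete extensions of $\mathcal T_1$ and $\mathcal T_2$. It satisfies $\mathtt{Conc}(E)\cap\mathcal L_i=\mathtt{Conc}(E_i)\cap\mathcal L_i$.

Hence non-interference holds: under complete, grounded and preferred semantics, $\mathcal T$ and $\mathcal T_i$ have the same sets of conclusions in $\mathcal L_i$.

*Proof.* We repeatedly use *splitting*: for $X_i\subseteq\mathcal L_i$, the set $X_1\cup X_2$ is satisfiable iff both parts are, and in that case it entails $\varphi\in\mathcal L_i$ iff $X_i$ does. Write $\mathcal A$ and $\mathcal A_i$ for the classes of $\mathcal T$ and $\mathcal T_i$.

*Arguments and clashes.* The classes $\mathcal A$ and $\mathcal A_i$ have the same members with conclusions in $\mathcal L_i$. This follows by induction on height. A step with its conclusion in $\mathcal L_i$ has its top rule in $\mathcal T_i$, so its antecedents are in $\mathcal L_i$. In $[X\to\varphi]\in\mathcal A$ with $\varphi\in\mathcal L_i$, the $\mathcal T_i$-steps in $X$ already entail $\varphi$ in $\mathcal T_i$, so by minimality $X$ has no other steps. For arguments built within $\mathcal L_i$, splitting shows that validity of the strict rules, consistency and minimality are the same in both theories.

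So the steps in $\mathcal A$ are the disjoint union of those in $\mathcal A_1$ and $\mathcal A_2$. By splitting, the clashes in $\mathcal A$ are those in $\mathcal A_1$ together with those in $\mathcal A_2$, with the same culprits.

*Projecting defeaters.* For $A$ in $\mathcal A$ or $\mathcal A_i$, define $A|_i$ as follows. If $\mathtt{Conc}(A)\in\mathcal L_i$, then $A|_i=A$. Otherwise $A|_i=[X\to\chi]$. Here $X$ is the set of $\mathcal T_i$-steps among the immediate subarguments of $A$, and $\chi\in\mathcal L_i$ is the conjunction of their conclusions (a tautology if $X=\emptyset$).

The steps of $A|_i$ are exactly the $\mathcal T_i$-steps of $A$, and $\lambda(A|_i)\subseteq\lambda(A)$. Also $A|_i\in\mathcal A\cap\mathcal A_i$. Indeed, if a proper closed subset of $\mathtt{St}(X)$ entailed $\chi$, then together with the steps of $A$ from the other theory it would entail $\mathtt{Conc}(A)$, against the minimality of $A$. We claim:

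> (∗) If $S$ defeats a step $y\in\mathcal A_i$ in one of $\mathcal T$ and $\mathcal T_i$, then $S|_i=\{A|_i\mid A\in S\}$ defeats $y$ in both.

An undercutter of $y$ has its conclusion in $\mathcal L_i$ and is unchanged. If $A$ dlp-rebuts $y$ on $B'$, then so does $A|_i$, by splitting. Moreover, $A\not\prec B'$ implies $A|_i\not\prec B'$, since $\lambda(A|_i)\subseteq\lambda(A)$. A clash with a culprit in $\mathtt{St}(y)$ consists of $\mathcal T_i$-steps, so it lies in $\mathtt{St}(S|_i)\cup\mathtt{St}(y)$. This proves (∗).

*A test for completeness.* In each of the three theories, for a closed concordant set $U$ of steps, $\mathtt{Arg}(U)$ is complete iff the following hold.

- (a) $U$ entails $\neg n(r)$ for no $r\in\mathtt{DefRules}(U)$.
- (b) For every clash $W$ in the class with a culprit $t\in U$, $\mathtt{Arg}(U)$ defeats a member of $W\setminus\{t\}$.
- (c) A step in the class belongs to $U$ iff each of its defeaters has a member that $\mathtt{Arg}(U)$ excludes.

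Conditions (a) and (b) say that $\mathtt{Arg}(U)$ is guarded. Given this, Lemma 5(3) turns (c) into the statement that $U$ is the set of steps defended by $\mathtt{Arg}(U)$. So the conditions are necessary, by Theorem 6. Conversely, suppose that they hold. Then $\mathtt{Arg}(U)$ defends all its members, as in the second paragraph of the proof of Theorem 6. Any argument that it defends has only defended steps, and so belongs to it.

*Splitting the test.* The closed concordant sets of steps in $\mathcal A$ are the unions $U=U_1\cup U_2$ of such sets in $\mathcal A_1$ and $\mathcal A_2$. Each condition holds for $U$ in $\mathcal T$ iff it holds for each $U_i$ in $\mathcal T_i$.

For (a) this is splitting. For (b), claim (∗) shows that $\mathtt{Arg}(U)$ defeats a $\mathcal T_i$-step in $\mathcal T$ iff $\mathtt{Arg}(U_i)$ defeats it in $\mathcal T_i$.

For (c), splitting shows that $\mathtt{Arg}(U)$ excludes $A|_i$ in $\mathcal T$ iff $\mathtt{Arg}(U_i)$ excludes it in $\mathcal T_i$. Suppose that in one of these two theories every defeater of a $\mathcal T_i$-step $y$ has an excluded member, and let $S$ defeat $y$ in the other. By (∗), some $A|_i$ with $A\in S$ is excluded. Since $\mathtt{St}(A|_i)\subseteq\mathtt{St}(A)$, the argument $A$ is excluded too.

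This establishes the order isomorphism. Since $\mathtt{Conc}(\mathtt{Arg}(U))$ is the set of formulas entailed by $U$, splitting gives the equality of conclusions. Finally, the isomorphism matches least elements with least elements and maximal ones with maximal ones, and each $\mathcal T_i$ has both. ∎

## 9 Conclusion

For theories with symmetric negation and consistent facts, DeLP's consistency condition and rebutting attack are compatible with closure and consistency in all complete extensions, once concordant sets can act as defeaters. No assumption on the strict rules or the preferences is needed. Minimality can be added if it is measured on inferences. DeLP's own minimality can be kept under grounded semantics if sets can also be targets. Under transposition and the elitist orderings, both systems keep the grounded conclusions of ASPIC⁺, and Theorem 11 shows that requirements (P1)–(P4) cannot be met without some such concession.

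Three questions remain. First, Theorem 7 does not extend to preferred semantics: in Example 4 the three singleton positions $\{A\}$, $\{B\}$ and $\{C\}$ form an admissible set of the position framework. We do not know whether another defeat relation on positions over $\mathcal A_r$ can make all complete extensions rational while meeting the analogues of (P1), (P2) and (P4). Second, Theorems 9 and 12 were proved only for the elitist orderings. Third, we have not studied the computational cost of either system.
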